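# Demand Private Coded Caching: the Second Segment for Three or More Files

Claude

*Autonomous unpublished manuscript*

**Abstract.** For demand private coded caching with two files, Lu, Liu and Kang determined the first two segments of the memory-rate tradeoff. For $N\ge3$ files and $K>2N-2$ users, only the first segment, $M\le \frac1{K+1}$, was known at small cache sizes. In this regime we construct a scheme that meets a known converse on a second segment. This determines the tradeoff, over all schemes, up to
$$M_{\rm w}=\frac{2\,[(N-1)(K-1)+1]}{(K+1)\,[2(N-1)(K-1)-K]}.$$
We then prove that, for linear placement and arbitrary delivery, the segment ends exactly at $M_{\rm w}$. If privacy must hold against colluding users who know the library, both statements hold with a strictly smaller endpoint $M_{\rm s}$. Whether nonlinear placement can extend either segment remains open.

## I. Introduction

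In the coded caching problem of Maddah-Ali and Niesen [1], a server holds $N$ files and fills the caches of $K$ users before their demands are known. It then serves all demands with one broadcast. The optimal rate under uncoded placement was found in [2]. For small caches, it is better to store combinations of different files [3], [4].

The demand private version also requires that no user learn anything about the other demands [5], [6]. Yan and Tuninetti [7] introduced a stronger constraint, in which users may collude and may know the library. Namboodiri and Rajan [8] proved that $R=N(1-M)$ is optimal for $N\le K$ and $M\le 1/(NK-K+1)$.

The starting point of this paper is the work of Lu, Liu and Kang [9]. They built a private scheme by exchanging the roles of caches and signals in the scheme of [2] for $NK-K+1$ users. For $N=2$, they proved that it is optimal on the two segments that make up $M\in[0,2/K]$. Together with Li [10], they later found the first segment, $M\le 1/(K+1)$, for all $N\le K$, and a second segment for $N\le K\le 2N-2$. They also proved a converse for $K>2N-2$. For $N\ge3$, however, no scheme was known to meet it beyond $M=1/(K+1)$. At the large-cache end, two segments were recently determined by Xu et al. [11].

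We show that the converse of [10] is tight on a second segment for all $N\ge3$ and $K>2N-2$, and we locate the end of that segment for linear placement. There are three steps.

1. For $N\ge3$, the parameters of [9] can be attained by a scheme in which some packets are read by no cache. Deleting these packets gives a new family of schemes, private in the sense of [7]. One member meets the converse.
2. Under the privacy constraint of [9], a different scheme follows the converse further. It uses an unrequested file to cancel interference.
3. A new lower bound shows that linear placement cannot go further under either constraint.

Several tools are borrowed. The use of exterior powers follows their use for regenerating codes [12]. Secret changes of basis with transmitted decoding matrices appear in [11], and encrypted decoding instructions appear in [10]. The entropy recursion in Lemma 3 is a form of the one in [9], [10].

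*Notations:* We write $[a:b]=\{a,\dots,b\}$ and $n=N-1$. Users are indexed by $[0:K-1]$ and files by $[0:n]$. The tuple of all files except $W_m$ is $W_{-m}$. We set $\binom ab=0$ if $b<0$ or $b>a$.

## II. System Model

We use the model of [9]. The library $W=(W_0,\dots,W_n)$ consists of independent uniform files of $F$ bits. The server has private randomness $P$. The demands $D_k$ are uniform, and $W,P,D_0,\dots,D_{K-1}$ are independent.

*1) Placement Phase:* User $k$ stores $Z_k$, a function of $(W,P)$ of at most $MF$ bits.

*2) Delivery Phase:* For the demand vector $d$, the server broadcasts $X_d$, a function of $(W,P,d)$ of at most $RF$ bits.

*Correctness:* $H(W_{D_k}\mid Z_k,X_D,D_k)=0$ for every $k$.

*Privacy:* For every $k$,
$$I\big((D_j)_{j\ne k};\,Z_k,X_D,D_k\big)=0. \tag{1}$$

*Strong privacy* [7]: For every nonempty set $\mathcal S$ of users,
$$I\big((D_j)_{j\notin\mathcal S};\,Z_{\mathcal S},X_D,D_{\mathcal S}\mid W\big)=0. \tag{2}$$
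Constraint (2) implies (1).

The placement is *linear* if, for every value of $P$, each $Z_k$ is an $\mathbb F_2$-linear function of $W$ up to a one-to-one relabeling of its values. This places no restriction on the delivery or on the size of $P$.

A pair $(M,R)$ is achievable if it is a limit of pairs attained by schemes. The optimal rates under (1) and (2) are denoted by $R^{*p}_{N,K}(M)$ and $R^{*s}_{N,K}(M)$. Memory sharing with independent randomness preserves (1), (2) and linear placement.

## III. Main Results and Discussions

Define
$$L(M)=\frac{NK\,[K+3-(K+1)M]}{(K+1)(K+2)} .$$
By [10, Theorem 3], $R^{*p}_{N,K}(M)\ge L(M)$ when $K>2N-2$. For an integer $Q\ge K$, let
$$\Phi(Q)=(K+1)Q-\binom{K+1}2,\qquad \Pi(Q)=\left(\frac{Q+1}{\Phi(Q)},\ N-\frac{NQ}{\Phi(Q)}\right).$$
Substitution shows that every $\Pi(Q)$ lies on the line $R=L(M)$. For $N\ge3$, let $M_{\rm s}$ and $M_{\rm w}$ be the cache sizes of $\Pi(nK)$ and $\Pi(n(K-1))$:
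$$\frac1{K+1}<M_{\rm s}=\frac{2(nK+1)}{(2n-1)K(K+1)}<M_{\rm w}=\frac{2(nK-n+1)}{(K+1)(2nK-2n-K)} .$$

**Theorem 1.** *Let $N,K\ge2$ and $E=NK-K+1$. For $s\in[1:E]$, put $\Phi_s=\binom Es-\binom{E-K-1}{s}$. The pair*
$$(M,R)=\left(\frac{\binom E{s-1}-\binom{E-N}{s-1-N}}{\Phi_s},\ \ N-\frac{N\binom{E-1}{s-1}}{\Phi_s}\right)$$
*is achievable with linear placement under strong privacy. The cases $s=1$ and $s=2$ give $\big(\frac1{K+1},\frac{NK}{K+1}\big)$ and $\Pi(nK)$.*

The proof is in Section IV.

*Remark 1.* Replacing $\Phi_s$ by $\binom Es$ gives the pair with $r=E-s$ in [9, Theorem 1]. Thus Theorem 1 moves that pair away from $(0,N)$ by the factor $\binom Es/\Phi_s$. The factor is $1$ for $N=2$. It exceeds $1$ for $N\ge3$ and $s\le (N-2)K$.

**Theorem 2.** *For $K\ge N\ge3$, the pair $\Pi(n(K-1))$ is achievable with linear placement under the privacy constraint (1).*

The proof is in Section V. The next theorem shows that neither construction can be pushed further along the line by linear placement.

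**Theorem 3.** *Let $N\ge3$ and $K>2N-2$. Suppose that $(M,L(M))$ is achievable with linear placement and arbitrary delivery. Then $M\le M_{\rm w}$ under (1), and $M\le M_{\rm s}$ under (2).*

The proof is in Section VI. Combining the three theorems gives the following results, proved in Appendix C.

**Corollary 1.** *Let $N\ge3$ and $K>2N-2$. Over all schemes, linear or not,*
$$R^{*p}_{N,K}(M)=\max\{N(1-M),\,L(M)\},\qquad 0\le M\le M_{\rm w}.$$
*The same formula gives $R^{*s}_{N,K}(M)$ for $0\le M\le M_{\rm s}$.*

**Corollary 2.** *Let $N\ge 3$, $K>2N-2$ and $M\ge\frac1{K+1}$. The optimal rate with linear placement equals $L(M)$ if and only if $M\le M_{\rm w}$ under (1), and if and only if $M\le M_{\rm s}$ under (2). In particular, with linear placement, strong privacy strictly increases the rate on $(M_{\rm s},M_{\rm w}]$.*

*Remark 2.* For $(N,K)=(3,5)$, the small-cache tradeoff was known for $M\le1/6$. Corollary 1 adds the segment $15M+7R=20$, up to $M=3/11$ under (1) and up to $M=11/45$ under (2).

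## IV. Proof of Theorem 1

Both of our schemes identify file $m$ with a vector in a space $V_m$ and use linear caches. The server chooses a subspace $x\subseteq\bigoplus_mV_m$ and sends the library modulo $x$. User $k$ can then decode provided that
$$\xi\in x,\ \ Z_k(\xi)=0\quad\Longrightarrow\quad \xi_{d_k}=0. \tag{3}$$
Long files are cut into many blocks that share the same keys. Keys and matrices therefore take $o(F)$ bits.

### A. Motivating Example: $N=3$, $K=5$, $s=2$

Take $11$ labels: a label $*$ and the labels $(k,m)$ with $k\in[0:4]$ and $m\in\{1,2\}$. Index the packets of each file by the $55$ pairs of labels. In the construction below, each cache holds $11$ coded packets, and the broadcast omits $10$ dimensions of each file. This gives the pair $(1/5,27/11)$ of [9].

From file $1$, user $k$ reads only packets whose index contains $(k,1)$. The $10$ packets indexed by pairs $\{(j,2),(k,2)\}$ are therefore read by nobody. Deleting them changes neither the cache size nor the number of omitted dimensions. The same holds for the other two files, in suitable bases. The file length drops to $45$, which gives $(11/45,7/3)$.

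### B. General Proof

Let $U=\mathbb F_2^E$, with coordinates $u_*$ and $u_{k,m}$ for $k\in[0:K-1]$ and $m\in[1:n]$. Define the functionals
$$\psi(u)=u_*,\qquad \varphi_{k,m}(u)=u_{k,m}\ \ (m\ge1),\qquad \varphi_{k,0}(u)=u_*+\sum_{m\ge1}u_{k,m}.$$
For a functional $\varphi$, the contraction $\iota_\varphi:\Lambda^sU\to\Lambda^{s-1}U$ satisfies
$$\iota_\varphi(v\wedge\eta)=\varphi(v)\eta+v\wedge\iota_\varphi\eta. \tag{4}$$
For $\varphi\ne0$, its image is $\Lambda^{s-1}(\ker\varphi)$.

*Placement Phase.* For each $m$, the functionals $\psi,\varphi_{0,m},\dots,\varphi_{K-1,m}$ are independent. Let $H_m$ be their common kernel, and set
$$V_m=\Lambda^sU/\Lambda^sH_m,\qquad \dim V_m=\Phi_s .$$
Contraction by $\varphi_{k,m}$ vanishes on $\Lambda^sH_m$, so it defines a map $f_{k,m}$ on $V_m$. User $k$ stores $Z_k=\sum_mf_{k,m}W_m$.

Choose a basis of $U$ whose dual basis contains $\varphi_{k,0},\dots,\varphi_{k,n}$. The range of $Z_k$ is spanned by the monomials that omit at least one of the $N$ corresponding basis vectors. Its dimension is $\binom E{s-1}-\binom{E-N}{s-1-N}$.

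*Delivery Phase.* Let $v_d\in U$ have $u_*=1$ and $u_{k,m}=\mathbf 1\{d_k=m\}$. Then $\varphi_{k,m}(v_d)=\mathbf 1\{d_k=m\}$ for every $m$, including $m=0$. Let $x_m$ be the image of $v_d\wedge\Lambda^{s-1}U$ in $V_m$, and take $x=\bigoplus_mx_m$.

Suppose that $\omega\in\Lambda^sH_m$ and $v_d\wedge\omega=0$. Then (4) gives $0=\iota_\psi(v_d\wedge\omega)=\omega$. So passing to the quotient loses no dimension, and $\dim x_m=\binom{E-1}{s-1}$. This gives the stated rate.

*Decoding.* If $\xi\in x$ is represented by $(v_d\wedge\eta_m)_m$, then (4) gives
$$v_d\wedge Z_k(\xi)=\sum_m\varphi_{k,m}(v_d)\,v_d\wedge\eta_m=v_d\wedge\eta_{d_k}.$$
Hence (3) holds.

*Privacy.* The scheme is run in secret random bases. Appendix A gives the details and verifies (2). ∎

## V. Proof of Theorem 2

Put $Q=n(K-1)$, and note that $Q\ge K+1$. We work over a field $\mathbb F$ of characteristic two with $|\mathbb F|>K$. The following lemma, proved in Appendix B, reduces privacy to three rank conditions.

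**Lemma 1.** *Let $\dim V_m=\Phi$ for all $m$. Let $Z_k:\bigoplus_mV_m\to C_k$ be linear maps with $\dim C_k=Q+1$. Suppose that for every $d$ there is a subspace $x$ of dimension $NQ$ such that, for every user $k$:*

1. *condition (3) holds;*
2. *$Z_k(x)=C_k$;*
3. *the projection of $x$ to $V_{d_k}$ has dimension $Q$.*

*Then $\big(\frac{Q+1}\Phi,\,N-\frac{NQ}\Phi\big)$ is achievable with linear placement under (1).*

### A. Placement Phase

An element of $C_k$ is a pair $(y,t)$. Here $t\in\mathbb F^N$, and $y=(y_{j,m})$ is an array with rows $j\ne k$ and columns $m\in[0:n]$. We require every column of $y$ to have sum $\sum_mt_m$, and every row except the first to have sum zero. Consequently:

> **(F)** For any file $a$, we may prescribe $t$ and all columns other than $a$, subject only to each having sum $\sum_m t_m$. Exactly one element of $C_k$ has these values.

Thus $\dim C_k=N+n(K-2)=Q+1$. Let $C_{k,m}$ be the hyperplane $t_m=0$. On this hyperplane, column $m$ ranges over all of $\mathbb F^{K-1}$.

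Choose distinct nonzero $\theta_0,\dots,\theta_n\in\mathbb F$. Set $\gamma_{k,j,m}=\theta_m$ if $j<k$, and $\gamma_{k,j,m}=1$ if $j>k$. For $c\in C_k$, write $\varphi_{j,m}(c)=y_{j,m}(c)/\gamma_{k,j,m}$.

The file space $V_m$ consists of the tuples $(c_0,\dots,c_{K-1},w)$, with $c_k\in C_{k,m}$ and $w\in\mathbb F^{Q-K}$, that satisfy
$$\varphi_{j,m}(c_k)=\varphi_{k,m}(c_j)\qquad\text{for all }j\ne k. \tag{5}$$
These $\binom K2$ constraints are independent, so
$$\dim V_m=KQ+(Q-K)-\binom K2=\Phi(Q).$$
The cache $Z_k$ is the sum, over the $N$ files, of their components $c_k$.

**Lemma 2.** *Let $v\in\mathbb F^K$ have nonempty support $A$. For each $k\notin A$, let $g_k\in C_{k,m}$ satisfy $\varphi_{j,m}(g_k)=v_j$ for all $j\neq k$. Then $V_m$ has a $Q$-dimensional subspace $x_m$ on which $c_k\in\mathbb Fg_k$ for $k\notin A$, and on which $c_k$ is a bijection onto $C_{k,m}$ for $k\in A$.*

*Proof.* For $k\in A$, identify $C_{k,m}$ with $\mathbb F^{K-1}\times\mathbb F^{Q-K+1}$ so that the first component is $(\varphi_{j,m})_{j\ne k}$. For $(\omega,\eta)\in\mathbb F^K\times\mathbb F^{Q-K+1}$, set $w=0$ and
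$$c_k=\big((v_j\omega_k+v_k\omega_j)_{j\neq k},\ \eta\big)\quad(k\in A),\qquad c_k=\omega_kg_k\quad(k\notin A).$$
In both cases $\varphi_{j,m}(c_k)=v_j\omega_k+v_k\omega_j$, so (5) holds. The parameter $(v,0)$ gives the zero tuple. For $k\in A$, we have $c_k=0$ only if $(\omega,\eta)$ is a multiple of $(v,0)$. The image of this parametrization is the required subspace. ∎

Below, $A_m$ denotes the set of users requesting file $m$.

### B. Delivery Phase When Every File Is Requested

For each $m$, choose $v^m$ with support exactly $A_m$ such that
$$\tau_{k,m}:=\sum_{j\neq k}\gamma_{k,j,m}v^m_j\ne0\qquad\text{for all }k\notin A_m.$$
This asks for $K$ nonzero linear forms on $\mathbb F^{A_m}$ not to vanish, which is possible since $|\mathbb F|>K$.

By (F), there is $g_k\in C_k$ whose $t$ is the unit vector at $d_k$ and whose column $m$ is $(\gamma_{k,j,m}v^m_j/\tau_{k,m})_j$ for every $m\ne d_k$. Apply Lemma 2 to file $m$, with $v^m$ and the vectors $\tau_{k,m}g_k$. Take $x=\bigoplus_m x_m$.

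The map $Z_k$ sends $x_{d_k}$ bijectively onto $C_{k,d_k}$. It sends every other $x_m$ into the single line $\mathbb Fg_k$, and onto that line, since $\omega_k$ is free. As $g_k\notin C_{k,d_k}$, all three conditions of Lemma 1 hold.

### C. Delivery Phase When Some File Is Not Requested

Let $\mathcal M$ be the set of unrequested files, and fix $u\in\mathcal M$. Let $G_k\subset C_k$ be the subspace on which $t_u$ and column $u$ vanish. It has codimension $K$. Choose a line $I_k\subseteq G_k$.

*Unrequested files.* The tuples in $V_u$ with $c_k\in I_k$ for all $k$ form a space of dimension $K+(Q-K)=Q$, because (5) holds automatically for them.

If $|\mathcal M|\ge2$, consider the vectors $\xi\in\bigoplus_{m\in\mathcal M}V_m$ with $Z_k(\xi)\in I_k$ for all $k$. They form a space of dimension at least $|\mathcal M|\Phi(Q)-KQ$. This is at least $|\mathcal M|Q$, because $Q\ge K+1$ gives $\Phi(Q)-Q\ge KQ/2$.

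In either case, we obtain a subspace $x_{\mathcal M}\subseteq\bigoplus_{m\in\mathcal M}V_m$ of dimension $|\mathcal M|Q$ with $Z_k(x_{\mathcal M})=I_k$ for every $k$.

*Requested files.* Fix a requested file $b$. Let $v$ be the indicator vector of $A=A_b$, and choose a third file $a\notin\{b,u\}$.

For $k\notin A$, use (F) to choose $g_k$ with $t$ supported on $a$ and with columns $b$ and $u$ both equal to $(\gamma_{k,j,b}v_j)_j$. Then $g_k\in C_{k,b}\cap C_{k,u}$. Lemma 2 gives a subspace $x_b\subseteq V_b$.

To each $\xi\in x_b$, with components $c_k$, we attach linearly a vector $\xi'=(c'_0,\dots,c'_{K-1},0)\in V_u$:

- For $k\notin A$, set $c'_k=c_k$.
- For $k\in A$, choose $c_k'\in C_{k,u}$ with $\varphi_{j,u}(c'_k)=\varphi_{k,u}(c_j)$ for $j\notin A$, and $\varphi_{j,u}(c'_k)=0$ for $j\in A\setminus\{k\}$.

Column $u$ of each $g_k$ is supported on $A$, so $\xi'$ satisfies (5). For $k\notin A$, we have $Z_k(\xi+\xi')=0$. For $k\in A$, we remain free to add to $c'_k$ any linear map $x_b\to G_k$.

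Fix $k\in A$. For $j\notin A$, columns $u$ and $b$ of $c_j$ agree. Applying (5) for file $b$ gives
$$y_{j,u}(c'_k)=\rho_j\,y_{j,b}(c_k),\qquad \rho_j=\frac{\gamma_{k,j,u}\,\gamma_{j,k,b}}{\gamma_{j,k,u}\,\gamma_{k,j,b}}=(\theta_u/\theta_b)^{\pm1}.$$
For $j\in A\setminus\{k\}$, the first identity holds with $\rho_j=0$. In all cases $\rho_j\ne1$. The class of $Z_k(\xi+\xi')$ modulo $G_k$ is therefore described by
$$\big(t_u,\ (y_{j,u}+\rho_jy_{j,b})_{j\ne k}\big)\quad\text{evaluated at }c_k. \tag{6}$$

We claim that (6) takes every value in $\mathbb F^K$. As $\xi$ varies, $c_k$ ranges over $C_{k,b}$. By (F), $t_u$ and the columns $u$ and $b$ are then free, except that the two columns have equal sums. Given target values $(z_j)_j$, choose column $b$ so that $\sum_j(1+\rho_j)y_{j,b}=\sum_jz_j$, and put $y_{j,u}=z_j+\rho_jy_{j,b}$. The two column sums agree, which proves the claim.

The kernel of (6) in $x_b$ thus has dimension $Q-K=\dim G_k-1$. Use the remaining freedom in $c'_k$ to make $\xi\mapsto Z_k(\xi+\xi')$ send this kernel bijectively onto a complement of $I_k$ in $G_k$. This map then sends $x_b$ bijectively onto a complement of $I_k$ in $C_k$. The choices for different $k\in A$ do not interact.

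Finally, take
$$x=x_{\mathcal M}\oplus\bigoplus_{b\notin\mathcal M}\{\xi+\xi':\xi\in x_b\}.$$
This space has dimension $NQ$, and its projection to a requested file $b$ is $x_b$. At user $k$, the summand for $d_k$ maps bijectively onto a complement of $I_k$. The other requested summands map to zero, and $x_{\mathcal M}$ maps onto $I_k$. All three conditions of Lemma 1 hold. ∎

## VI. Proof of Theorem 3

We show that a scheme near the line $R=L(M)$ leaves a fixed amount $\varepsilon$ of interference at user $0$ under each demand we use. We then find many demands whose interference terms occupy independent parts of that user's cache.

Fix a scheme with parameters $(M,R)$, and divide all entropies by $F$. Put
$$T=K+1,\qquad q=1-\frac RN,\qquad \varepsilon=M-q,\qquad \delta=1-Tq+\binom T2\varepsilon .$$
Then $\delta=\frac{(K+1)(K+2)}{2N}(R-L(M))$. We write $a\lesssim b$ if $a\le b+c\delta$ for a constant $c$ depending only on $N$ and $K$. We write $a\approx b$ if this holds in both directions.

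### A. Consequences of Near Equality

By [9, Lemma 1], the law of $(X_d,Z_k,W_{d_k})$ depends on $d$ only through $d_k$. Comparison with the demand $(m,\dots,m)$ shows that $H(W_m\mid X_d)$ is the same for all $d$ that request $m$. After memory sharing over all relabelings of the files, we may assume that this value does not depend on $m$. Call it $q+\pi$.

For a demand requesting every file, $N(q+\pi)\ge H(W\mid X_d)\ge N-R$. Hence $\pi\ge0$. By correctness,
$$H(Z_k\mid X_d,W_{d_k})=H(Z_k\mid X_d)-H(W_{d_k}\mid X_d)\le\varepsilon-\pi. \tag{7}$$
If $d$ requests every file other than $m$, then
$$H(X_d\mid W_{-m})=H(X_d)+H(W_{-m}\mid X_d)-n\le 1-q+n\pi. \tag{8}$$

Call $d$ *regular* if the bound (8) holds for every $m$. Every demand that requests all files is regular. Under (2), the law of $(X_d,W)$ does not depend on $d$, so every demand is regular.

Write $h_m(\cdot)=H(\cdot\mid W_{-m},P)$.

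**Lemma 3.** *We have $0\le T(K/2-n)\pi\le\delta$. Moreover, for regular $d$ and distinct users $j,k$:*

*(a) $h_m(Z_k)\approx q$ and $h_m(Z_k\mid Z_j)\approx q-\varepsilon$.*

*(b) If $d_k=m$, then $h_m(Z_k\mid X_d)=h_m(W_m\mid X_d)\approx q$.*

*(c) If $d_k\ne m$, then $h_m(Z_k\mid X_d)\approx\varepsilon$. If also $d_j\ne m$, then $h_m(Z_k\mid X_d,Z_j)\approx\varepsilon$.*

*Proof.* Order the users as $k_1,\dots,k_K$. Choose demands $d^1,\dots,d^T$ that satisfy (8) for this $m$, as follows. Under $d^\ell$, the users $k_1,\dots,k_{\ell-1}$ do not request $m$, and user $k_\ell$ does if $\ell\le K$. Such demands exist because $K\ge N$.

Write $Z_{<\ell}=(Z_{k_1},\dots,Z_{k_{\ell-1}})$. Define
$$\Delta_\ell=h_m(Z_{k_\ell}\mid Z_{<\ell})\quad(\ell\le K),\qquad \Delta_T=1-h_m(Z_{<T}).$$
Then $\sum_\ell\Delta_\ell=1$. By correctness, (7) and (8),
$$\begin{aligned}\Delta_\ell&\ge1-h_m(X_{d^\ell},Z_{<\ell})\\&=1-h_m(X_{d^\ell})-\sum_{i<\ell}h_m(Z_{k_i}\mid X_{d^\ell},Z_{<i})\\&\ge q-n\pi-(\ell-1)(\varepsilon-\pi).\end{aligned}$$
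Summing over $\ell$ gives $1\ge1-\delta+T(K/2-n)\pi$. Since $K>2n$, this proves the first assertion and $\pi\approx0$. It also shows that every inequality used has slack at most $\delta$.

Part (a) follows from $\Delta_1$ and $\Delta_2$. For (b), take $k_1=k$ and $d^1=d$. For (c), list first all users who do not request $m$, beginning with $k$ or with $j,k$, and use $d$ at the next position. ∎

In particular $\delta\ge0$, which recovers the converse of [10]. Linearity has not been used so far.

### B. Separating the Interference

From now on, $H_P$ denotes entropy conditioned also on $P$. For each value of $P$, write $Z_k=\sum_mf_{k,m}W_m$ with $f_{k,m}$ linear. Define
$$S_{j,m}=Z_0\bmod f_{0,m}(\ker f_{j,m})\quad(j\ne0),\qquad S_{0,m}=Z_0\bmod\operatorname{im}f_{0,m}.$$
Given $P$, each $S_{j,m}$ is a function of $Z_0$. It is also a function of $(Z_j,W_{-m})$ if $j\neq0$, and of $W_{-m}$ if $j=0$. Let $Y_d=(X_d,W_{d_0})$.

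**Lemma 4.** *Let $d$ be regular.*

*(a) $H_P(Z_0\mid Y_d)\approx\varepsilon$.*

*(b) If $d_0\ne m$ and $d_j\ne m$, then $H_P(S_{j,m}\mid Y_d)\approx0$.*

*(c) If $d_j=m$, and either $j=0$ or $d_0\ne m$, then $H_P(S_{j,m}\mid Y_d)\gtrsim\varepsilon$.*

*Proof.* (a) The upper bound is (7). For the lower bound, take any $m\ne d_0$ and apply Lemma 3(c).

(b) The entropy $H_P(Z_0\mid Y_d,S_{j,m})$ is at least $h_m(Z_0\mid X_d,Z_j)$ if $j\ne0$, and at least $h_m(Z_0\mid X_d)$ if $j=0$. Both are $\approx\varepsilon$ by Lemma 3(c). Subtracting this from (a) proves (b).

(c) First let $j\ne0$. Counting dimensions and using Lemma 3(a),
$$h_m(S_{j,m})=h_m(Z_0)-h_m(Z_0\mid Z_j)\approx\varepsilon.$$
By Lemma 3(a) and 3(b), $I(Z_j;X_d\mid W_{-m},P)\approx0$. Hence
$$H_P(S_{j,m}\mid Y_d)\ge h_m(S_{j,m}\mid X_d)\approx\varepsilon.$$

Now let $j=0$, so that $d_0=m$. By correctness, Lemma 3(b) and part (a),
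$$H_P(Z_0\mid X_d)=H_P(W_m\mid X_d)+H_P(Z_0\mid Y_d)\gtrsim q+\varepsilon .$$
On the other hand, $H_P(Z_0\mid S_{0,m})$ is at most the normalized expected dimension of $\operatorname{im}f_{0,m}$. That dimension equals $h_m(Z_0)\approx q$. Thus $H_P(S_{0,m}\mid X_d)\gtrsim\varepsilon$. Finally,
$$I(S_{0,m};W_m\mid X_d,P)\le I(W_{-m};W_m\mid X_d,P)\le q+\pi-h_m(W_m\mid X_d)\approx0 .$$
So conditioning also on $W_m$ preserves the bound. ∎

### C. Counting Independent Terms

Suppose that we have regular demands $d^0,\dots,d^Q$ and pairs $(j_t,m_t)$, $t\in[1:Q]$, with two properties:

- $d^t$ and $(j_t,m_t)$ satisfy the hypothesis of Lemma 4(c).
- $d^t$ and $(j_{t'},m_{t'})$ satisfy the hypothesis of Lemma 4(b) whenever $t'>t\ge0$.

Write $S_t=S_{j_t,m_t}$. By the chain rule and Lemma 4,
$$\begin{aligned}M&\ge H_P(Z_0\mid S_1,\dots,S_Q)+\sum_{t=1}^QH_P(S_t\mid S_{t+1},\dots,S_Q)\\&\ge H_P(Z_0\mid S_1,\dots,S_Q,Y_{d^0})+\sum_{t=1}^QH_P(S_t\mid S_{t+1},\dots,S_Q,Y_{d^t})\\&\gtrsim(Q+1)\varepsilon .\end{aligned}\tag{9}$$

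*Under (2).* Take $d^0=(0,\dots,0)$. List all $nK$ pairs $(j,m)$ with $m\ge1$, putting those with $j=0$ last. The demand for $(j,m)$ is $d^0$ with the request of user $j$ changed to $m$. Both properties hold, so (9) holds with $Q=nK$.

*Under (1).* Here every demand we use must request all files. Let $d^0_j=j$ for $j\in[1:n]$, and $d^0_j=0$ otherwise. Put $J=K-1$, so that $J>n$. List the pairs in three groups:

1. $(J,m)$ for $m\in[1:n]$;
2. $(j,m)$ for $j\in[1:K-2]$ and $m\in[1:n]\setminus\{d^0_j\}$;
3. $(0,m)$ for $m\in[1:n]$.

There are $n+n(K-3)+n=n(K-1)$ pairs. The demand for $(j,m)$ is $d^0$ with the request of user $j$ changed to $m$. If $j\in[1:n]$, we also change the request of user $J$ to $j$.

Every file remains requested, so these demands are regular. User $j$ never requests $m$ before the pair $(j,m)$ is reached, and user $0$ requests file $0$ until the last group. Both properties hold, so (9) holds with $Q=n(K-1)$.

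Now apply (9) along a sequence of schemes converging to $(M,L(M))$. Then $\delta\to0$, and in the limit
$$\varepsilon=\frac{TM-1}{T+\binom T2}.$$
The inequality $M\ge(Q+1)\varepsilon$ becomes $M\le(Q+1)/\Phi(Q)$. The two values of $Q$ give $M_{\rm s}$ and $M_{\rm w}$. ∎

## VII. Conclusions

For $N\ge3$ and $K>2N-2$, the two-file result of [9] for small caches has an exact counterpart: a second segment that is optimal over all schemes. For linear placement, this segment ends at $M_{\rm w}$ under (1) and at $M_{\rm s}$ under (2). The difference comes from the demands that leave some file unrequested.

We have not determined the optimal rate just beyond these endpoints. We also do not know whether Theorem 3 holds for nonlinear placement.

## Appendix A: Privacy in Theorem 1

The server draws, independently and uniformly, $h\in GL(U)$ and isomorphisms $g_m:\mathbb F_2^{\Phi_s}\to V_m$. Put
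$$f'_{k,m}=(\Lambda^{s-1}h)\,f_{k,m}\,g_m,\qquad x'_m=g_m^{-1}x_m.$$
User $k$ stores the matrices $f'_{k,m}$ and the vector $\sum_mf'_{k,m}W_m$. The server broadcasts the subspaces $x'_m$ and the classes $W_m\bmod x'_m$. Vectors and classes are written in canonical bases determined by these matrices and subspaces. Sizes and decodability are unchanged.

Fix a nonempty coalition $\mathcal S$, and write $f'_{\mathcal S,m}=(f'_{k,m})_{k\in\mathcal S}$. Given the library, the coalition's caches and the broadcast are a fixed function of the pairs $(f'_{\mathcal S,m},x'_m)$.

Given $h$, these pairs are independent across $m$, and each is uniform on an orbit of $GL(\Phi_s,\mathbb F_2)$. The orbit of a linear map together with a subspace of prescribed dimension is determined by two things: the image of the map and the image of the subspace. Here those images are
$$\big\{(\iota_{\varphi_{k,m}h^{-1}}\,\omega)_{k\in\mathcal S}\big\},$$
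with $\omega$ ranging over $\Lambda^sU$ and over $hv_d\wedge\Lambda^{s-1}U$, respectively. It therefore suffices to show that the law of
$$\big((\varphi_{k,m}h^{-1})_{k\in\mathcal S,\,m\in[0:n]},\ hv_d\big)$$
depends only on $d_{\mathcal S}$.

Let $d$ and $d'$ agree on $\mathcal S$, and fix $i\in\mathcal S$. Define $h_0(u)=u+\varphi_{i,d_i}(u)(v_d+v_{d'})$. Every $\varphi_{k,m}$ with $k\in\mathcal S$ vanishes on $v_d+v_{d'}$. So $h_0$ is an involution that preserves these functionals and sends $v_d$ to $v_{d'}$. Since $hh_0$ is uniform, the two laws agree. This proves (2). ∎

## Appendix B: Proof of Lemma 1

Let $Y$ be a surjective linear map from the library space to $\mathbb F^{N\Phi-NQ}$ with kernel $x$. By condition 2, the joint map $(Z_k,Y)$ is surjective. By condition 1, there are then unique linear maps $A_k,B_k$ with
$$\xi_{d_k}=A_kZ_k(\xi)+B_kY(\xi)\qquad\text{for every library vector }\xi.$$
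These maps have three properties:

- $\operatorname{im}A_k$ is the projection of $x$ to $V_{d_k}$, so $A_k$ has rank $Q$.
- $\operatorname{im}B_k$ is the projection of $\ker Z_k$ to $V_{d_k}$, so its dimension depends only on $(k,d_k)$.
- $\operatorname{im}A_k+\operatorname{im}B_k=V_{d_k}$.

The server draws independent uniform isomorphisms $g_m:\mathbb F^\Phi\to V_m$ and $a_k:C_k\to\mathbb F^{Q+1}$, a uniform invertible matrix $G$, and an independent one-time pad for each user. Let $\xi=(g_mW_m)_m$.

User $k$ stores $a_kZ_k(\xi)$ and its pad. The server broadcasts $GY(\xi)$. For each $k$, it also broadcasts the pair
$$\big(g_{d_k}^{-1}A_ka_k^{-1},\ \ g_{d_k}^{-1}B_kG^{-1}\big), \tag{10}$$
encrypted with the pad of user $k$. This pair lets user $k$ decode.

For every $d$ and every value of the keys, $(a_kZ_k(\xi),GY(\xi))$ is uniform, since $(Z_k,Y)$ is surjective. It is therefore independent of the keys, and in particular of (10). The ciphertexts for the other users are uniform and independent of the rest of user $k$'s observation.

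It remains to consider (10) itself. Pairs of matrices with given sizes and ranks, whose column spaces together span $\mathbb F^\Phi$, form a single orbit under the three changes of basis. Hence (10) is uniform on a set that depends only on $(k,d_k)$. This proves (1). ∎

## Appendix C: Proof of Corollaries 1 and 2

The cut-set bound of [1] gives $R\ge N(1-M)$ for $K\ge N$. Lemma 3, or [10, Theorem 3], gives $R\ge L(M)$. Both bounds hold for all schemes, and the two lines cross at $\big(\frac1{K+1},\frac{NK}{K+1}\big)$.

Theorem 1 achieves this crossing point and $\Pi(nK)$ under (2). Theorem 2 achieves $\Pi(n(K-1))$ under (1). Sending the whole library achieves $(0,N)$. Memory sharing proves Corollary 1.

All of these schemes have linear placement, so Theorem 3 gives Corollary 2. ∎
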